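\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Convergence Proof for the Heterogeneous Deffuant--Weisbuch
Model with Weighting Factor at Least $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heterogeneous Deffuant--Weisbuch (DW) model, randomly paired agents
compromise subject to individual confidence bounds. For opinions in $[0,1]$,
positive confidence bounds and a common weighting factor in $[1/2,1)$, Chen,
Su, Mei and Bullo proved almost sure convergence to separated clusters, with
an explicit exponential bound on the mean-square error.

We give a short, self-contained proof of their theorem with the same
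constants. It uses one control rule: the agent with the largest confidence
bound travels to the farther of the two extreme opinions. Each trip either
splits the group or adds an agent to a fixed inner interval. The same rule
yields a second error bound for this model, whose time scale is polynomial in
the reciprocal of the smallest confidence bound when the other parameters are
fixed.
\end{abstract}

\section{Introduction}

Models of opinion dynamics describe how the views of a group evolve through
repeated contact between its members. In the classical models of
\citet{French} and \citet{DeGroot}, agents average opinions with fixed
weights. The tutorial of \citet{PT} surveys many of their successors.

In \emph{bounded-confidence} models, an agent ignores opinions that are too
far from its own. The two standard examples are the Deffuant--Weisbuch (DW)
model \citep{DW}, in which one random pair meets at each step, and the
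synchronous Hegselmann--Krause (HK) model \citep{HK}. Both converge when all
agents share one confidence bound \citep{Lorenz05}. With unequal bounds,
influence can go in one direction only, and the HK model may then fail to
converge \citep{ET}.

For the heterogeneous DW model, convergence was long known only from
simulations \citep{Lorenz07}. \citet{CSMB20} proved it for weighting factors
$\mu\in[1/2,1)$, together with strict separation of the limit clusters and an
explicit exponential rate. Later, \citet{CSMB25} used a six-step procedure for
merging clusters to obtain almost sure convergence in every dimension and for
all weighting factors in $(0,1)$. That result gives only non-strict separation
and no rate, so it does not contain the earlier theorem. We know of no other
proof of the earlier theorem.

This paper gives a shorter proof of it, under the same assumptions and with
the same constants. Several ideas are taken from \citet{CSMB20}: the reduction
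to a control problem, which they attribute to \citet{Chen17}; the use of the
agent with the largest bound to either split a group or shrink it by a fixed
amount; and the final comparison with gossip averaging \citep{Boyd}. None of
their lemmas is assumed.

The simplification lies in the control problem, which is the hard part. The
original construction works on one end of a group. It has to bring the active
agent back after every pull, so it alternates between two procedures governed
by four stopping events. We always send that agent to the \emph{farther} end,
and we track an interval that excludes \emph{both} ends. No return procedure
is needed, and the running time is bounded by counting the agents in the
interval. In addition, one induction replaces the maximal-confidence clusters
of the original proof, and a variance identity replaces its matrix
computation.

Section~\ref{sec:model} states the model and the results,
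Section~\ref{sec:proof} proves them, and Section~\ref{sec:concl} contains
closing remarks.

\section{The heterogeneous DW model and the convergence results}
\label{sec:model}

There are $n\ge3$ agents, with confidence bounds $r_1\ge\dots\ge r_n>0$ and a
common weighting factor $\mu$. The vector of opinions at time $t=0,1,\dots$ is
$x(t)$. At each time, one of the $N:=n(n-1)/2$ pairs of agents is drawn
uniformly and independently of the past. If the pair is $\{i,j\}$, then
\begin{equation}\label{eq:dw}
x_i(t+1)=
\begin{cases}
(1-\mu)x_i(t)+\mu x_j(t), & \text{if } |x_i(t)-x_j(t)|\le r_i,\\
x_i(t), & \text{otherwise},
\end{cases}
\end{equation}
and likewise with $i$ and $j$ exchanged. The other agents do not move. We
write $\|\cdot\|$ for the Euclidean norm and put
\[
\nu:=1-\mu,\qquad r:=r_n,\qquad \delta:=\nu^2r,\qquad
L:=1+\Big\lceil\log_\nu\frac{r_n}{r_1}\Big\rceil,\qquad
\rho:=1-\frac{8\mu(1-\mu)}{n(n-1)} .
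\]

\begin{thm}[Convergence and convergence rate; \citealp{CSMB20}]\label{thm:main}
Let $\mu\in[1/2,1)$ and $x(0)\in[0,1]^n$. Set
$T:=(n-1)^2L\lceil(1-r)/\delta\rceil$ and $c:=1-N^{-T}$. Then
\begin{itemize}
\item[(i)] $x(t)$ converges almost surely to a random vector $x^*\in[0,1]^n$
such that, for all $i\ne j$, either $x_i^*=x_j^*$ or
$|x_i^*-x_j^*|>\max\{r_i,r_j\}$;
\item[(ii)] for all $t\ge0$,
\[
\E\|x(t)-x^*\|^2\le n\,c^{\lfloor t/(2(T+1))\rfloor}
+\frac n4\,\rho^{\lfloor t/2\rfloor}.
\]
\end{itemize}
\end{thm}

The constant $T$ counts steps. In the degenerate case $r_n\ge1$, where every
meeting is a compromise, it is read as $0$, with $0^0=1$.

Our control rule also gives the following bound, which is not used in the
proof of Theorem~\ref{thm:main}.

\begin{prop}[A second convergence rate]\label{prop:rate}
Let $\mu\in[1/2,1)$, $x(0)\in[0,1]^n$ and $r_n\le1$, and set $M:=(n-1)L$. Then,
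for all $t\ge0$,
\[
\E\|x(t)-x^*\|^2\le n\Big(1-\frac{\delta}{nN^M}\Big)^{\lfloor t/M\rfloor}.
\]
\end{prop}

For fixed $n$, $\mu$ and $r_1$, the time scale $nMN^M/\delta$ of this bound
grows polynomially in $1/r_n$. The time scale $TN^T$ of
Theorem~\ref{thm:main} grows at least exponentially.

\section{Proof of the convergence results}\label{sec:proof}

Lemma~\ref{lem:hit} reduces the problem to choosing pairs by hand, and
Lemma~\ref{lem:gossip} describes the states we aim for. The main work is in
Lemmas~\ref{lem:trip} and~\ref{lem:settle}, which reach such a state in $T$
steps. Throughout, $0<\nu\le1/2\le\mu$.

\subsection{Control sequences and their link to the DW model}

A \emph{control sequence} is a finite list of pairs, used in \eqref{eq:dw} in
place of the random ones.

\begin{lem}[From control to probability]\label{lem:hit}
Suppose that a Borel set $A$ can be reached from every state in $[0,1]^n$ by a
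control sequence of length at most $T$. Then the first time $\tau$ at which
the DW model is in $A$ satisfies
$\Prob(\tau>s)\le c^{\lfloor s/(T+1)\rfloor}$ for all $s\ge0$.
\end{lem}

\begin{proof}
The state stays in $[0,1]^n$. Whatever the past, at least one of the $N^T$
equally likely choices of the next $T$ pairs leads through $A$. Hence
$\Prob(\tau>qT)\le c^q$ for all integers $q\ge0$. Take
$q=\lfloor s/(T+1)\rfloor$.
\end{proof}

\subsection{Settled sets and their properties}

Let $S$ be a nonempty set of agents. Its \emph{hull} is the smallest interval
containing their opinions, and its \emph{diameter} is the length of the hull.
A step between two agents of $S$ cannot enlarge the hull.

Two disjoint nonempty sets are \emph{separated} if the distance between their
hulls exceeds the confidence bound of every agent in either set. We say that
$S$ \emph{splits} if it is the union of two separated sets. We say that $S$ is
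\emph{settled} if it can be partitioned into one or more pairwise separated
\emph{blocks}, each of diameter at most $r$. The blocks are determined by the
state, since $i$ and $j$ share a block exactly when $|x_i-x_j|\le r$.

\begin{lem}[Averaging after settling]\label{lem:gossip}
Suppose that $\{1,\dots,n\}$ is settled at time $s$, and let $x_i^*$ be the
mean opinion in the block of $i$. Then it stays settled, with the same blocks
and the same means, and
\[
\E\big[\|x(t)-x^*\|^2\,\big|\,x(0),\dots,x(s)\big]\le\frac n4\,\rho^{\,t-s}
\qquad\text{for } t\ge s .
\]
\end{lem}

\begin{proof}
A pair from different blocks changes nothing. For a pair $\{i,j\}$ within a
block, both agents update. This preserves the block's mean, does not enlarge
its hull, and lowers $V:=\|x-x^*\|^2$ by $2\mu\nu(x_i-x_j)^2$. For each
block~$B$,
\[
\sum_{\{i,j\}\subseteq B}(x_i-x_j)^2=|B|\sum_{i\in B}(x_i-x_i^*)^2
\ge2\sum_{i\in B}(x_i-x_i^*)^2,
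\]
where all three sums vanish if $|B|=1$. So the expected decrease of $V$ in one
step is at least $4\mu\nu V/N=(1-\rho)V$. Finally, the mean minimizes the sum
of squared deviations, so $V\le\sum_i(x_i-1/2)^2\le n/4$ at time $s$.
\end{proof}

\subsection{Construction of the control sequence}

The \emph{leader} $\ell$ of a set $S$ is its agent of smallest index, so
$r_\ell$ is the largest bound in $S$. Suppose that $j\in S$ and
$0<x_\ell-x_j\le r_\ell$. Choosing the pair $\{\ell,j\}$ moves $\ell$ down to
$x_j+\nu(x_\ell-x_j)$. If $x_\ell-x_j>r_j$, then $j$ stays where it is.
Otherwise $j$ moves up to $x_j+\mu(x_\ell-x_j)$. We call a step in which both
agents move \emph{mutual}. Since $\nu\le\mu$,
\begin{equation}\label{eq:cross}
\text{a mutual step leaves $j$ between the old and the new opinion of $\ell$.}
\end{equation}

\begin{lem}[A trip of the leader]\label{lem:trip}
Let $S$ have $m$ agents and leader $\ell$. Let $k\in S$ hold the lowest or the
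highest opinion in $S$, with $d:=|x_\ell-x_k|>0$. There is a control sequence
of at most $(m-1)L$ pairs from $S$, called a \emph{trip to $k$}, such that
\begin{itemize}
\item[(a)] either $S$ splits at the end, or $k$ moves for the first time in
the last step, which is a mutual step with $\ell$ made from a distance of at
least $\min\{d,\nu r\}$;
\item[(b)] every agent that moves ends between the initial and the final
opinion of $\ell$.
\end{itemize}
\end{lem}

\begin{proof}
By symmetry, let $k$ be lowest. Repeatedly pair $\ell$ with some $j\in S$
satisfying $0<x_\ell-x_j\le r_\ell$, taking $j=k$ whenever possible. Stop when
$k$ has moved or there is no such $j$.

The leader only descends. By \eqref{eq:cross}, an agent $j$ that has moved is
therefore never chosen again, and (b) holds. Until $j$ moves, the difference
$x_\ell-x_j$ does not increase, and each choice of $j$ multiplies it by $\nu$.
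As $\nu^{L-1}r_1\le r\le r_j$, agent $j$ moves at the latest when it is chosen
for the $L$th time. So there are at most $(m-1)L$ steps.

A step that does not move $k$ must begin with $x_\ell-x_k>r$. Since
$x_j\ge x_k$, it ends with $x_\ell-x_k>\nu r$. Hence
$x_\ell-x_k\ge\min\{d,\nu r\}$ until $k$ moves. If we stop before $k$ moves,
then the agents of $S$ strictly below $\ell$, which include $k$, are all more
than $r_\ell$ below it, so $S$ splits. This proves~(a).
\end{proof}

\begin{lem}[Settling a set]\label{lem:settle}
Let $p\ge0$ be an integer. A set $S$ of $m$ agents with diameter at most
$r+p\delta$ can be settled by a control sequence of at most $p(m-1)^2L$ pairs
from $S$.
\end{lem}

\begin{proof}
We use induction on $p$. If $p=0$ or $m=1$, then $S$ is a single block.
Otherwise, fix an interval $[a,b]$ of length $r+p\delta$ containing the hull
of $S$, and let
\[
K:=[a+\delta,\,b-\delta].
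\]
Apply the following rule.
\begin{quote}
\emph{While $S$ does not split and has diameter greater than $b-a-\delta$,
send the leader on a trip to an agent $k\in S$ farthest from it.}
\end{quote}

Consider a trip that does not end in a split. By symmetry, let $k$ be lowest.
At the start the diameter exceeds $b-a-\delta\ge r$, so
\[
x_k<a+\delta,\qquad x_k<b-r,\qquad x_\ell-x_k>r/2\ge\nu r .
\]
By Lemma~\ref{lem:trip}(a), just before the last step we have
$x_\ell\ge a+\nu r$ and $x_k<b-r$. Each of the two new opinions $y$ is a
convex combination giving weight at least $\nu$ to both $x_\ell$ and $x_k$.
Therefore
\[
y-a\ge\nu(x_\ell-a)\ge\delta,\qquad b-y\ge\nu(b-x_k)\ge\delta .
\]
Thus $k$ starts outside $K$, and both $k$ and $\ell$ end in $K$.

The first such trip puts two agents in $K$. In each later one the leader
starts and ends in $K$, so by Lemma~\ref{lem:trip}(b) nobody leaves $K$, while
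$k$ enters. The rule therefore stops after at most $m-1$ trips, which take at
most $(m-1)^2L$ steps.

If the diameter is now at most $b-a-\delta=r+(p-1)\delta$, the induction
hypothesis finishes the proof. Otherwise $S$ splits into two sets, of sizes
$m_1$ and $m_2$. The gap between them exceeds $r\ge\delta$, so each has
diameter at most $r+(p-1)\delta$. Settle them one after the other by the
induction hypothesis. Their hulls do not grow, so they stay separated and $S$
is settled. Since $(m_1-1)^2+(m_2-1)^2\le(m-1)^2$, this takes at most
$(p-1)(m-1)^2L$ further steps.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be the first time at which $\{1,\dots,n\}$ is settled. By
Lemma~\ref{lem:settle} with $p=\max\{0,\lceil(1-r)/\delta\rceil\}$,
Lemma~\ref{lem:hit} applies to $\tau$. In particular, $\tau$ is almost surely
finite. Let $x_i^*$ be the mean of the block of $i$ at time $\tau$. Distinct
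blocks are separated, so $x^*$ satisfies the alternative in~(i).

Put $s=\lfloor t/2\rfloor$. We use $\|x(t)-x^*\|^2\le n$ on $\{\tau>s\}$ and
Lemma~\ref{lem:gossip} on $\{\tau\le s\}$ to get
\[
\E\|x(t)-x^*\|^2\le n\,\Prob(\tau>s)+\frac n4\,\rho^{\,t-s}
\le n\,c^{\lfloor t/(2(T+1))\rfloor}+\frac n4\,\rho^{\lfloor t/2\rfloor}.
\]
This is (ii). The right side is summable in $t$, so
$\sum_t\|x(t)-x^*\|^2$ is almost surely finite. Hence $x(t)\to x^*$ almost
surely.
\end{proof}

The rest of this section concerns only Proposition~\ref{prop:rate}. In the
homogeneous model, sums of convex functions of the opinions are known to be
nonincreasing; see, for example, \citet{GGL}. We choose a convex function
whose flat part is wide enough to accommodate one-sided steps as well.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For an interval $I=[a,b]\subseteq[0,1]$ of length $w$, define
\[
f_I(y):=\max\{y-a,\ b-y,\ (1-\delta)w\}.
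\]
This function is convex, is at most $w$ on $I$, and takes its minimum
$(1-\delta)w$ throughout $[a+\delta w,b-\delta w]$. It does not increase when
$I$ is replaced by a subinterval. Moreover, a step between agents $i,j$ with
opinions in $I$ cannot increase $f_I(x_i)+f_I(x_j)$. For a mutual step this
follows from convexity. If only one agent moves, say downward, then it started
more than $r$ above the other. It therefore lands above
$a+\nu r\ge a+\delta w$, where $f_I$ is nondecreasing.

We maintain a partition of the agents into \emph{groups}, starting with one
group. At each time $qM$, $q=0,1,\dots$, we divide groups that split,
according to a fixed rule, until none does. Distinct groups are separated, so
they never interact and their hulls never grow. Let $I_i$ be the hull of the
group of $i$ at time $qM$, and let $U_q:=\sum_if_{I_i}(x_i(qM))$. The previous
paragraph gives $U_{q+1}\le U_q\le n$. Since $x_i^*\in I_i$, it also gives
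\begin{equation}\label{eq:dom}
\|x(t)-x^*\|^2\le\sum_i|x_i(t)-x_i^*|\le\sum_if_{I_i}(x_i(t))\le U_q
\qquad\text{for } t\ge qM .
\end{equation}

At time $qM$, let $S$ be a group whose hull $I=[a,b]$ has the greatest length
$w$, so that $U_q\le nw$. Suppose $w>0$, since otherwise $U_q=0$. With
conditional probability at least $N^{-M}$, the next pairs form a trip of the
leader of $S$ to an agent $k\in S$ farthest from it. The term of $k$ in $U_q$
equals $w$. There are two outcomes.

If the trip ends in a split, then $S$ is divided at time $(q+1)M$ into groups
of diameter less than $w-r\le(1-\delta)w$. The term of every agent of $S$ in
$U_{q+1}$ is then at most $(1-\delta)w=\min f_I$. Otherwise, the last step of
the trip is mutual and is made from a distance of at least
$\min\{w/2,\nu r\}\ge\nu rw$. It puts both $k$ and the leader in
$[a+\delta w,b-\delta w]$, where $f_I$ is minimal.

In both cases $U_{q+1}\le U_q-\delta w\le(1-\delta/n)U_q$. Hence
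$\E U_{q+1}\le\big(1-\delta/(nN^M)\big)\E U_q$, and \eqref{eq:dom} with
$q=\lfloor t/M\rfloor$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For scalar opinions and $\mu\in[1/2,1)$, the convergence theorem of
\citet{CSMB20} follows, with its constants, from repeated trips of the leader
to the farther extreme. The essential use of $\mu\ge1/2$ is \eqref{eq:cross}:
the leader reaches or passes every agent that it moves, which bounds the
length of a trip. Some restriction of this kind is needed for a uniform rate,
because convergence can be arbitrarily slow for smaller weighting factors
\citep{CSMB25}.

Both error bounds above rely on the random process following a prescribed list
of pairs, and their time scales grow at least exponentially in $n$ when
$r_n<1$. Our argument does not decide whether the true convergence time is
polynomial in $n$ for fixed $\mu\in[1/2,1)$, $r_1$ and $r_n$.

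\end{document}
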